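# Sampled Orthogonal Greedy Algorithm and the Query Complexity of Sparse Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One iteration of the Orthogonal Greedy Algorithm reads all $mN$ entries of a dictionary of $N$ vectors in $\mathbb R^m$. We construct a randomized algorithm that reads $O((N+m)n)$ entries in total, on average. With probability $0.9$ it approximates a given element of the convex hull of the symmetrized dictionary by $O(n)$ terms with error $n^{-1/2}$. The dictionary is arbitrary. For $N\ge m\ge Cn$ the number of entries is optimal up to a constant factor. The algorithm also solves the Lasso problem, and it satisfies a Lebesgue-type inequality with constant $1+\varepsilon$ under a one-sided condition weaker than RIP. A quantum implementation solves the Lasso with $N$ bounded features to accuracy $\varepsilon$ with $\tilde O(\sqrt N\varepsilon^{-3/2}+\varepsilon^{-3})$ queries. For $N\ge\varepsilon^{-3}$ this closes, up to logarithmic factors, a gap left by Chen and de Wolf.

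## 1 Introduction

We study how cheap an algorithm can be if it is to keep the guarantees of the Orthogonal Greedy Algorithm (OGA). Liu and Temlyakov [13] showed that for a dictionary with coherence $M$ one may select about $1/M$ elements per iteration without losing the rate of convergence. Each iteration of their Orthogonal Super Greedy Algorithm (OSGA) still compares the residual with the whole dictionary.

We measure cost by the number of dictionary entries that are read. We show that a constant number of entries per dictionary element and per selected term is enough, in addition to the selected elements themselves. No assumption on the dictionary is needed. In sufficiently high dimension no classical algorithm does better, even for incoherent dictionaries. The same method determines the quantum query complexity, up to logarithmic factors, when the dictionary is also sufficiently redundant. The algorithm and the upper bounds occupy Sections 2–4, and the lower bounds are proved in Section 6.

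In compressed sensing OGA is known as Orthogonal Matching Pursuit. It and its relatives are usually analyzed under the Restricted Isometry Property (RIP); see [13], [15], [19]. In Section 5 we prove exact recovery and a Lebesgue-type inequality for the new algorithm under a condition of Temlyakov [17], which admits coherent dictionaries. Earlier work is discussed next to the corresponding theorems.

## 2 Sampled Orthogonal Greedy Algorithm

Let $\mathcal D=\{\varphi_i\}_{i=1}^N\subset\mathbb R^m$ with $\|\varphi_i\|\le1$ in the Euclidean norm; repetitions are allowed. Let $\Phi$ be the matrix with columns $\varphi_i$. Put
$$A_1(\mathcal D):=\{\Phi z:\|z\|_1\le1\},\qquad M(\mathcal D):=\max_{i\ne k}|\langle\varphi_i,\varphi_k\rangle|.$$
For $f\in\mathbb R^m$ with $\|f\|\le1$ we write
$$F(x):=\|f-\Phi x\|^2,\qquad \sigma:=\operatorname{dist}(f,A_1(\mathcal D)).$$
The letters $C,c$ denote positive absolute constants.

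An algorithm is given $f$ and learns $\Phi$ by *queries*. A classical query returns one entry, and repeated queries are counted again. A quantum query is the usual unitary that adds the addressed entry to a register; in that model entries have finite binary expansions.

The benchmark is the following result from [2]. The case $\sigma=0$ goes back to [8].

**Theorem 2.1.** *For any dictionary of unit vectors, the residual $f_n$ of OGA after $n$ iterations satisfies $\|f_n\|^2\le\sigma^2+4/n$.*

Our algorithm keeps a set $\Lambda$ of selected indices and a vector $x$ supported on $\Lambda$. In the *orthogonal version*, $x$ minimizes $F$ among all such vectors. In the *convex version*, $x$ minimizes $F$ among those with $\|x\|_1\le1$. We call $(\Lambda,x)$ the *state* and set
$$r:=f-\Phi x,\qquad a_i:=\langle r,\varphi_i\rangle,\qquad \mu:=\max_{i\in\Lambda}|a_i|,\qquad e_i:=|a_i|-\mu .$$
Here $\mu:=0$ if $\Lambda=\emptyset$. In the orthogonal version $\mu$ is always zero.

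The greedy step is replaced by a randomized procedure $\mathrm{Search}(\tau,J)$, where $0<\tau\le\|r\|$ and $J\in\mathbb N$. It uses fresh randomness and returns either an index or nothing. We require two properties.

* **(S1)** A returned index $i$ satisfies $e_i\ge\tau/4$.
* **(S2)** If $e_i\ge\tau$, then $\mathbb P(i\text{ is returned})\ge \frac JN\,\mathbb P(\text{nothing is returned})$.

Section 4 gives a classical and a quantum procedure with these properties.

**Sampled Orthogonal Greedy Algorithm (SOGA).** Start with $\Lambda=\emptyset$ and $x=0$. For $j=0,1,\dots$ perform a *stage* with threshold $\lambda=\lambda_j:=2^{-j}$. A stage is skipped if $\lambda_j>\|r\|$ at its start. Otherwise it consists of *rounds* of the following form.

(1) Choose a weight $w$. In the classical implementation $w:=1/N$. In the quantum implementation $w:=1/(b+1)$, where $b$ is the number of indices selected so far in this stage.

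(2) For $\ell=0,1,\dots$ with $2^\ell\lambda\le\|r\|$, call $\mathrm{Search}(2^\ell\lambda,\lceil2^{\ell+1}wN\rceil)$, until one of the calls returns an index.

(3) If an index is returned, add it to $\Lambda$ and update $x$. Otherwise call the round *idle*.

The stage ends when the weights of its idle rounds add up to at least $1$. The algorithm halts if $r=0$. Further stopping rules are specified in the proofs.

**Theorem 2.2.** *Let $\mathcal D$ be arbitrary, $\|f\|\le1$ and $0<\varepsilon\le1$. Either version of SOGA, with a stopping rule depending only on $\varepsilon$, outputs a vector $x$ with at most $C/\varepsilon$ nonzero entries. With probability at least $0.9$,*
$$\|f-\Phi x\|^2\le\sigma^2+\varepsilon .\tag{2.1}$$
*The expected number of queries is at most*
$$C\Big(N\,\frac{\sigma^2+\varepsilon}{\varepsilon^2}+\frac m\varepsilon\Big)\quad\text{(classical)},\qquad C\Big(\sqrt{N\,\frac{\sigma^2+\varepsilon}{\varepsilon^3}}\,\log^2(2mN)+\frac m\varepsilon\Big)\quad\text{(quantum)}.$$

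**Theorem 2.3.** *Let $0<\varepsilon\le1/8$, $0\le\sigma_0\le1$ and $Q:=(\sigma_0^2+\varepsilon)/\varepsilon^2$. Let $N\ge4/\varepsilon$ and $m\ge CQ$. Consider an algorithm that makes at most $T$ queries. Suppose that for every dictionary of unit vectors and every $f$ with $\|f\|\le1$ and $\sigma\le\sigma_0$, with probability at least $2/3$, its output $x$ satisfies (2.1) and either has at most $N/16$ nonzero entries or has $\|x\|_1\le1$. Then*
$$T\ge cNQ\quad\text{(classical)},\qquad T\ge c\sqrt{NQ/\varepsilon}\quad\text{(quantum)}.$$
*If $0<M<1$ and $m\ge C(Q+M^{-1})M^{-1}\log N$, the same bounds hold for algorithms that are only required to work when $M(\mathcal D)\le M$.*

In the range of Theorem 2.3, the classical bound of Theorem 2.2 is therefore sharp when $N\ge m$. The quantum bound is sharp up to the logarithmic factor when $N\ge m^2$.

Take $f\in A_1(\mathcal D)$ and $\varepsilon=1/n$. A direct implementation of OGA makes $mNn$ queries. OSGA with $s\le(2M)^{-1}$ elements per iteration reduces this to order $mNn/s$, and for $N\ge2m$ the Welch bound forces $s\le\sqrt m$. SOGA makes $O((N+m)n)$ queries.

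The closest earlier result is due to Clarkson, Hazan and Woodruff [7]. Their sublinear perceptron, applied to the vectors $(\pm\varphi_i-f)/2$, takes time $O((N+m)n\log N)$. For the Lasso with bounded data, Hazan and Koren [10] obtained $\tilde O(N/\varepsilon^2)$. So the classical gain in Theorem 2.2 is the removal of logarithmic factors.

Both of those methods update a weight for every dictionary element. SOGA changes its state only $O(1/\varepsilon)$ times, and this gives a polynomial gain in the quantum model.

**Corollary 2.4.** *Let $Z\in[-1,1]^{m\times N}$ and $y\in[-1,1]^m$ be given by queries, and let $0<\varepsilon\le1$. With probability at least $0.8$, a quantum algorithm minimizes $m^{-1}\|y-Zx\|^2$ over $\|x\|_1\le1$ to additive accuracy $\varepsilon$. Its expected number of queries is at most*
$$C\big(\sqrt N\,\varepsilon^{-3/2}\log^2(2N/\varepsilon)+\varepsilon^{-3}\log(2N)\big).$$

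For this problem Chen and de Wolf [5] proved the upper bound $\tilde O(\sqrt N\varepsilon^{-2})$ and the lower bound $\Omega(\sqrt N\varepsilon^{-3/2})$, and asked for the true dependence on $\varepsilon$. Corollary 2.4 shows that their lower bound gives the query complexity, up to logarithmic factors, when $N\ge\varepsilon^{-3}$. We do not settle the range of smaller $N$.

## 3 Rate of convergence

The proof of the rate of OSGA in [13] uses the fact that a selected element can be deleted from a representation of $f$. We turn this fact into a potential: the $\ell_1$-norm of the coefficients that have not yet been selected. It lets us extract progress even from rounds that are unlikely to find any element. A related count of the missing members of an optimal basis appears in Clarkson's algorithm for linear programming [6].

Call $z\in\mathbb R^N$ *admissible* if $\|z\|_1\le1$ in the convex version. In the orthogonal version every $z$ is admissible. For a fixed admissible $z$ and a state $(\Lambda,x)$ put
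$$\Delta:=F(x)-F(z)+\|\Phi(x-z)\|^2,\qquad U:=\sum_{i\notin\Lambda}|z_i|.$$
Both $F(x)$ and $U$ are nonincreasing during the run.

**Lemma 3.1.** *(a) In every state, $\Delta\le2\sum_{i\notin\Lambda}|z_i|(e_i)_+$.*

*(b) Each selection in a stage with threshold $\lambda$ decreases $F(x)$ by at least $\lambda^2/64$.*

*Proof.* Expanding $F(z)=\|r-\Phi(z-x)\|^2$ gives $\Delta=2\langle a,z-x\rangle$. Optimality of $x$ gives $\langle a,x\rangle=\mu$ in both versions. Also
$$\langle a,z\rangle\le\mu\|z\|_1+\sum_i|z_i|(e_i)_+ .$$
Since $\mu\|z\|_1\le\mu$ and $e_i\le0$ on $\Lambda$, we get (a).

Let $i$ be selected, so that $e_i\ge\lambda/4$ by (S1). Put $h:=\operatorname{sign}(a_i)\varphi_i$ in the orthogonal version and $h:=\operatorname{sign}(a_i)\varphi_i-\Phi x$ in the convex version. Then $\langle r,h\rangle=e_i$ and $\|h\|\le2$. The approximant $\Phi x+(\lambda/16)h$ is feasible after the selection, and
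$$\|r-(\lambda/16)h\|^2\le\|r\|^2-\lambda^2/32+\lambda^2/64 .\qquad\square$$

**Lemma 3.2.** *Consider a stage with threshold $\lambda$, possibly a skipped one. Let $U_0$ be the value of $U$ at its start, and let $\Delta_*$ be the minimum of $\Delta_+$ over the states of the stage. Conditionally on the past,*
$$\mathbb E\,\Delta_*\le4\lambda U_0 .$$

*Proof.* For a state put $Y:=\sum_{i:\,e_i\ge\lambda}|z_i|e_i$. By Lemma 3.1(a),
$$\Delta_+\le2Y+2\lambda U_0.\tag{3.1}$$
In a skipped stage $e_i\le\|r\|<\lambda$ for all $i$. Then $Y=0$ and we are done.

Otherwise, condition on everything before round $t$, and let $w_t$ be the weight of that round. Suppose $e_i\ge\lambda$, and let $\ell$ be the largest integer with $2^\ell\lambda\le e_i$. Since $e_i\le\|r\|$, level $\ell$ is in the list in step (2). By (S2),
$$\mathbb P(i\text{ is selected})\ge2^{\ell+1}w_t\,\mathbb P(\text{calls }0,\dots,\ell\text{ return nothing})\ge\frac{w_te_i}\lambda\,\mathbb P(\text{the round is idle}).$$
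Such an $i$ lies outside $\Lambda$, so selecting it decreases $U$ by $|z_i|$. Hence the expected decrease of $U$ in round $t$ is at least $\lambda^{-1}w_tY_t\,\mathbb P(\text{idle})$.

A stage has at most $2N+1$ rounds, and $U\ge0$. Summing over the rounds, we obtain
$$\mathbb E\sum_{t\text{ idle}}w_tY_t\le\lambda U_0 .$$
The idle weights add up to at least $1$, so $\mathbb E\min_tY_t\le\lambda U_0$. Now apply (3.1). $\square$

Let $x^j$ be the vector at the end of stage $j$, and let $\rho_j$ be the value of $\|r\|$ at its start. We regard the stages with $j<0$ as skipped. Define the *work* of a run by
$$W:=\sum_j\rho_j^2/\lambda_j^2,$$
where the sum is over the non-skipped stages that were begun. The next lemma is proved in Section 4.

**Lemma 3.3.** *Suppose SOGA is stopped after at most $n\ge1$ selections. Its expected number of queries is at most $C(N\,\mathbb EW+mn)$ in the classical implementation, and at most $C(\sqrt{nN\,\mathbb EW}\log^2(2mN)+mn)$ in the quantum implementation.*

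*Proof of Theorem 2.2.* Choose $z$ with $\|z\|_1\le1$ and $F(z)=\sigma^2$. For the unstopped run put $g_j:=(F(x^j)-\sigma^2)_+$. Since $F(x)$ is nonincreasing, Lemma 3.2 gives
$$\mathbb Eg_j\le4\lambda_j .\tag{3.2}$$
Let $k$ be the least index with $\lambda_k\le\varepsilon/80$. Then $\mathbb P(g_k>\varepsilon)\le1/20$.

Let $n'$ count the selections in stages $0,\dots,k$ after which we still have $F(x)>\sigma^2$. By Lemma 3.1(b) and (3.2),
$$\mathbb En'\le\sum_{j=0}^k\frac{64\,\mathbb Eg_{j-1}}{\lambda_j^2}\le\sum_{j=0}^k\frac{512}{\lambda_j}\le\frac{1024}{\lambda_k}.$$
Put $n:=20480/\lambda_k\le C/\varepsilon$. Then $\mathbb P(n'\ge n)\le1/20$.

Stop at the end of stage $k$ or at the $n$th selection, whichever comes first. Outside the two exceptional events, (2.1) holds in either case. Finally, $\rho_j^2\le\sigma^2+g_{j-1}$, so
$$\mathbb EW\le\sum_{j=0}^k\frac{\sigma^2+8\lambda_j}{\lambda_j^2}\le C\,\frac{\sigma^2+\varepsilon}{\varepsilon^2}.$$
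Lemma 3.3 completes the proof. $\square$

## 4 Cost of the greedy step

Fix a state and write $\rho:=\|r\|$. The selected columns will have been read in full, so $r$ and $\mu$ are known without further queries.

We use the $\ell_2$-sampling estimator of [7]. Draw a row $l$ with probability $r_l^2/\rho^2$ and put $\xi_i:=\rho^2\Phi_{li}/r_l$. This costs one query, and
$$\mathbb E\xi_i=a_i,\qquad\mathbb E\xi_i^2\le\rho^2 .\tag{4.1}$$
As in elimination methods for multi-armed bandits [9], we avoid a union bound over the dictionary by rejecting most candidates early.

**Lemma 4.1.** *There is a classical procedure satisfying (S1) and (S2) whose expected number of queries is at most*
$$CJ\rho^2/\tau^2+2m\,\mathbb P(\text{an index is returned}).$$

*Proof.* Put $q:=\lceil16\rho^2/\tau^2\rceil$. We test an index $i$ in steps $\nu=0,1,\dots$ as follows.

* With probability $p_\nu:=\min(1,2^\nu q/m)$, read the whole column and end the test, accepting if and only if $e_i\ge\tau/4$.
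* Otherwise, compute the mean $\bar\xi$ of $2^\nu q$ fresh copies of $\xi_i$. Reject if $|\bar\xi|-\mu<\tau/2$, and go on to step $\nu+1$ if not.

The test ends, since $p_\nu=1$ for large $\nu$.

Suppose $e_i\ge\tau$. By (4.1) and Chebyshev's inequality, step $\nu$ rejects with probability at most $2^{-\nu}/4$. So $i$ is accepted with probability at least $1/2$.

Given that step $\nu$ is reached, its expected cost is at most $2p_\nu m\le2^{\nu+1}q$. If $e_i\ge\tau/4$, reading the whole column leads to acceptance. The expected cost of the test is then at most
$$2m\sum_\nu\mathbb P(\text{step }\nu\text{ is reached})\,p_\nu=2m\,\mathbb P(\text{accept}).$$
If $e_i<\tau/4$, Chebyshev's inequality shows that step $\nu$ is passed with probability at most $2^{-\nu}$. The expected cost is then at most
$$2q\sum_{\nu\ge0}2^{\nu-\nu(\nu-1)/2}\le14q .$$

The procedure tests up to $2J$ independent uniform indices and returns the first one accepted. This gives (S1) and the cost bound. Let $p$ be the probability that one trial accepts. If $e_i\ge\tau$, then $i$ is returned with probability at least
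$$\frac1{2N}\sum_{t=0}^{2J-1}(1-p)^t\ge\frac JN(1-p)^{2J}.$$
This is (S2). $\square$

For the quantum procedure we use two known results.

*Mean estimation* [11]. Suppose a unitary circuit produces a real random variable $\xi$. With $O(k)$ controlled uses of the circuit and its inverse, one can estimate $\mathbb E\xi$ to within $(\operatorname{Var}\xi)^{1/2}/k$ with probability at least $2/3$.

*Amplitude amplification* [3], [4]. Suppose a unitary circuit produces a flagged outcome with probability $p=\sin^2\theta>0$. With $2k+1$ uses of the circuit and its inverse, one can multiply the flagged component of its output by $\sin((2k+1)\theta)/\sin\theta$.

If $k$ is uniform in $\{0,\dots,R-1\}$, the probability of a flag after amplification is
$$\frac1R\sum_{k<R}\sin^2((2k+1)\theta)=\frac12-\frac{\sin4R\theta}{4R\sin2\theta}\ge\frac14\min(1,R^2p).\tag{4.2}$$
To check the inequality for $\theta\le\pi/(4R)$, apply $\sin u\ge2u/\pi$ to each term. For $\theta\ge\pi/2-\pi/(4R)$ we have $\sin4R\theta\le0$. For the remaining $\theta$ we have $\sin2\theta\ge1/R$.

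**Lemma 4.2.** *There is a quantum procedure satisfying (S1) and (S2) whose expected number of queries is at most*
$$C\sqrt J\,(\rho/\tau)\log^2(2mN)+m\,\mathbb P(\text{an index is returned}).$$

*Proof.* If $J\ge(mN)^2$, read the whole matrix and return an index with $e_i\ge\tau$ if there is one. So assume $J<(mN)^2$, and put $\eta:=(9mNJ)^{-1}$.

Take the median of $O(\log(1/\eta))$ mean estimates for $\xi_i$. With $O((\rho/\tau)\log(1/\eta))$ queries this gives $\hat a_i$ such that $|\hat a_i-a_i|\le\tau/4$ with probability at least $1-\eta$. Run this computation on the uniform superposition of indices, with measurements deferred, and raise a flag when $|\hat a_i|-\mu\ge\tau/2$.

Let $p_i$ be the probability of obtaining the index $i$ with a flag. Put
$$p:=\sum_ip_i,\qquad p^+:=\sum_{i:\,e_i\ge\tau/4}p_i .$$
Then $p-p^+\le\eta$, and $p_i\ge1/(2N)$ whenever $e_i\ge\tau$.

In one *attempt* we amplify with $R:=\lceil\sqrt J\rceil$ and measure. If a flagged index appears, we read its column and return the index provided $e_i\ge\tau/4$. We make up to $t:=\lceil16\ln(3J)\rceil$ attempts and stop at the first return. Property (S1) is clear.

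An attempt produces $i$ with a flag with probability $\gamma p_i$, where $\gamma\le(2R-1)^2\le9J$ does not depend on $i$. Columns that are read and not returned therefore cost at most $m\gamma\eta\le1$ per attempt on average. The cost bound follows.

Now let $e_i\ge\tau$. Then $p^+\ge p_i\ge\eta$, so $p\le2p^+$. By (4.2), an attempt returns an index with probability
$$u:=\gamma p^+\ge\tfrac18\min(1,Jp^+).$$
We claim that $e^{tu}-1\ge2Jp^+$. If $Jp^+\le1$, this follows from $tu\ge2Jp^+$. Otherwise it follows from $e^{tu}\ge9J^2$. Hence
$$\mathbb P(i\text{ is returned})=\big(1-(1-u)^t\big)\frac{p_i}{p^+}\ge(1-u)^t(e^{tu}-1)\frac{p_i}{p^+}\ge\frac JN(1-u)^t .$$
This is (S2). $\square$

*Proof of Lemma 3.3.* The terms of Lemmas 4.1 and 4.2 that involve a returned index contribute at most $2mn$ in total. We add up the other terms.

In the classical implementation, level $\ell$ has $J=2^{\ell+1}$. A round of stage $j$ costs at most $C\sum_\ell2^{-\ell}\rho_j^2/\lambda_j^2$. A stage has at most $2N$ rounds, so the total is at most $CNW$.

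In the quantum implementation $w\ge1/(N+1)$, so level $\ell$ has $J\le2^{\ell+2}wN$. Summing over $\ell$, a round costs at most
$$C\sqrt{wN}\,(\rho_j/\lambda_j)\log^2(2mN).$$
Suppose stage $j$ makes $b_j$ selections. Its selecting rounds have weights $1,1/2,\dots,1/b_j$. It has at most $b_j+1$ idle rounds, of total weight at most $2$. Thus $\sum\sqrt w\le4\sqrt{b_j+1}$ over the stage.

If $b_j=0$ and stage $j$ is not the last one, then $\rho_{j+1}/\lambda_{j+1}=2\rho_j/\lambda_j$. Let $I$ consist of the last stage begun and the stages with $b_j>0$. Summing geometric progressions and using the Cauchy–Schwarz inequality, we get
$$\sum_j\sqrt{b_j+1}\,\frac{\rho_j}{\lambda_j}\le2\sum_{j\in I}\sqrt{b_j+1}\,\frac{\rho_j}{\lambda_j}\le2\sqrt{(2n+1)W}.$$
It remains to take expectations and use $\mathbb E\sqrt W\le\sqrt{\mathbb EW}$. $\square$

The main quantum term is the geometric mean of the classical cost and the number of selections. Lin and Lin [12] proved a general principle of this kind for classical algorithms whose query outcomes are usually predictable.

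**Remark 4.3.** The classical orthogonal version needs $O(N\,\mathbb EW+mn^2)$ arithmetic operations on average. Here we count drawing a random number and rounding to a power of two as single operations. After each selection, Gram–Schmidt orthogonalization costs $O(mn)$, and an alias table [18] for $r$ is built in $O(m)$ operations. Each sample then costs $O(1)$. For the convex version and for the quantum implementation we claim bounds on queries only.

*Proof of Corollary 2.4.* Draw $m':=\lceil C\varepsilon^{-2}\log(2N)\rceil$ rows uniformly and independently. By Hoeffding's inequality, with probability at least $0.9$ all normalized inner products among $y$ and the columns of $Z$ change by at most $\varepsilon/16$. The objective then changes by at most $\varepsilon/4$ on the $\ell_1$-ball. Read the sampled entries of $y$, divide the sampled data by $\sqrt{m'}$, and apply Theorem 2.2 to the convex version with accuracy $\varepsilon/2$. $\square$

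## 5 Sampled Orthogonal Matching Pursuit

We turn to sparse recovery and use the orthogonal version. A vector is $K$-sparse if it has at most $K$ nonzero entries. Let $\sigma_K(f)$ be the minimum of $\|f-\Phi z\|$ over $K$-sparse $z$. The following is the $\ell_1$ incoherence property of [17] with exponent $1/2$.

**Definition 5.1.** The matrix $\Phi$ has *property* $(K,D,V)$ if
$$\sum_{i\in A}|v_i|\le V|A|^{1/2}\|\Phi v\|\tag{5.1}$$
for every $D$-sparse $v$ and every set $A$ with $|A|\le K$.

Necessarily $V\ge1$. The property follows from the lower bound $\|\Phi v\|\ge\|v\|/V$ on $D$-sparse vectors, and no upper bound is required. For example, let $h_0,\dots,h_N$ be orthonormal. The vectors $(h_0+h_i)/\sqrt2$ satisfy (5.1) with $V=\sqrt2$, although all their mutual inner products equal $1/2$.

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. Let $\Phi$ have property $(K,D,V)$ with $D\ge C_0V^2K$, and let $0<\varepsilon\le1$. For every $f$, SOGA with a stopping rule depending only on $K,V,\varepsilon$ outputs a vector $x$ with at most $C_0V^2K$ nonzero entries. With probability at least $0.9$,*
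$$\|f-\Phi x\|^2\le(1+\varepsilon)\,\sigma_K(f)^2 .\tag{5.2}$$
*The expected number of queries is at most*
$$CV^2K\,(N/\varepsilon+m)\quad\text{(classical)},\qquad CV^2K\big(\sqrt{N/\varepsilon}\,\log^2(2mN)+m\big)\quad\text{(quantum)}.$$
*If $f=\Phi z$ with a $K$-sparse $z$, then (5.2) implies $x=z$, so one may take $\varepsilon=1$.*

Zhang [19] proved that $O(K)$ iterations of Orthogonal Matching Pursuit suffice under RIP. Under (5.1), Temlyakov [17] obtained a Lebesgue-type inequality with an absolute constant after $O(V^2K\log(VK))$ iterations. Each of these iterations reads the whole matrix, as does each iteration of CoSaMP [15].

Sampled correlations were used for random designs by Murata and Suzuki [14], under two-sided restricted eigenvalue bounds, and by Saad, Blanchard and Arlot [16], under an irrepresentability condition. In Theorem 5.2 the matrix is fixed, the hypothesis is one-sided, and the cost does not depend on the sizes of the coefficients.

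*Proof of Theorem 5.2.* Rescale so that $\|f\|\le1$. Put
$$G_0:=1280V^2K,\qquad n:=\lfloor256G_0\rfloor+1,$$
and choose $C_0$ so that $n+K\le C_0V^2K$. We stop at the $n$th selection, or before a stage that would raise the work above $8G_0/\varepsilon$. The query bounds follow from Lemma 3.3.

Let $z$ be $K$-sparse with $F(z)=\sigma_K(f)^2$, and consider the unstopped run. Call a state *live* if $F(x)>F(z)$ and $|\Lambda|\le n$. Every state preceding a live state is live.

If the state at the end of stage $j$ is live, let $g_j$ and $u_j$ be the values of $F(x)-F(z)$ and $U$ in that state. Otherwise put $g_j=u_j=0$. Define
$$s_j:=\sum_{i:\,|z_i|\le8V^2\lambda_j}|z_i| .$$
Summing a geometric progression for each $i$ in the support of $z$, we get
$$\sum_{j\in\mathbb Z}s_j/\lambda_j\le16V^2K.\tag{5.3}$$

Suppose stage $j$ ends in a live state. Let $A$ be the set of indices that are still unselected at that time and satisfy $|z_i|>8V^2\lambda_j$. Then
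$$\|z_A\|_1\ge u_j-s_j,\qquad|A|\le\frac{\|z_A\|_1}{8V^2\lambda_j}.$$
In every state of the stage, $z-x$ is $(n+K)$-sparse and agrees with $z$ on $A$. Hence (5.1) gives
$$\|\Phi(x-z)\|^2\ge8\lambda_j\|z_A\|_1\ge8\lambda_j(u_j-s_j).$$
In the notation of Lemma 3.2 it follows that
$$\Delta_*\ge g_j+8\lambda_j(u_j-s_j).\tag{5.4}$$
If the stage does not end in a live state, the right side of (5.4) is nonpositive. So (5.4) always holds, even after $\Delta_*$ is multiplied by the indicator that the stage starts in a live state. Lemma 3.2 now gives
$$\mathbb Eg_j+8\lambda_j\mathbb Eu_j\le4\lambda_j\mathbb Eu_{j-1}+8\lambda_js_j .$$
Dividing by $\lambda_j^2$ and using $\lambda_{j-1}=2\lambda_j$, we obtain
$$\frac{\mathbb Eg_j}{\lambda_j^2}+8\,\frac{\mathbb Eu_j}{\lambda_j}\le8\,\frac{\mathbb Eu_{j-1}}{\lambda_{j-1}}+8\,\frac{s_j}{\lambda_j}.$$
These inequalities telescope, and $u_j/\lambda_j\le2^j\|z\|_1\to0$ as $j\to-\infty$. By (5.3), the sum $G:=\sum_jg_j/\lambda_j^2$ satisfies $\mathbb EG\le128V^2K$. Thus $G\le G_0$ with probability at least $0.9$. We show that (5.2) holds on this event. It is clear if the algorithm halts with $r=0$.

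Suppose the algorithm stops at the $n$th selection. By Lemma 3.1(b), the number of selections that lead to a live state is at most
$$\sum_j64g_{j-1}/\lambda_j^2=256G<n.$$
So the final state is not live. Since $|\Lambda|=n$, this means $F(x)\le F(z)$.

Suppose the algorithm stops before stage $k$ because of the work limit, and that $F(x)>(1+\varepsilon)F(z)$. Then all states so far are live, and $\rho_j^2\le2g_{j-1}/\varepsilon$ for $j\le k$. The work including stage $k$ would be at most $8G/\varepsilon\le8G_0/\varepsilon$, a contradiction. This proves (5.2).

Finally, if $f=\Phi z$, then (5.2) gives $\Phi(x-z)=0$. Applying (5.1) to one-element sets gives $x=z$. $\square$

## 6 Lower bounds

All our lower bounds come from one random dictionary. Let $K,L,B,d$ be positive integers such that $K$ divides $L$, $B\ge L$ and $N\ge2K$.

Take $d$ groups of rows. Each group has $L$ *marked* rows and $B$ *plain* rows, and any further rows are zero. For $1\le l\le L$, let $\psi_l$ equal $d^{-1/2}$ in the $l$th marked row of every group and zero elsewhere. A *null column* equals $d^{-1/2}$ in one plain row of each group, chosen uniformly and independently, and is zero elsewhere. The vectors $\psi_l$ are orthonormal and orthogonal to all null columns.

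Start with $N$ independent null columns. Split $\{1,\dots,L\}$ into $K$ equal parts and choose $l_k$ uniformly in the $k$th part. Choose distinct positions $\pi_1,\dots,\pi_K$ uniformly, and overwrite column $\pi_k$ with $\psi_{l_k}$. Denote the resulting matrix by $X$.

**Lemma 6.1.** *Suppose an algorithm makes at most $T$ queries to $X$ and outputs a set $S$ with $|S|\le N/16$. Suppose that with probability at least $1/2$ the set $S$ contains at least half of the positions $\pi_k$. Then $T\ge cNL$ if the algorithm is classical, and $T\ge c\sqrt{NKL}$ if it is quantum.*

*Proof.* Let $X^k$ be obtained by redrawing $(\pi_k,l_k)$ from its conditional distribution given all the other choices. The pair $(X,X^k)$ is exchangeable. The new position is uniform among $N-K+1\ge N/2$ columns. By exchangeability, $\mathbb P(\pi_k\in S(X^k))\le1/8$. Therefore
$$\sum_k\big(\mathbb P(\pi_k\in S(X))-\mathbb P(\pi_k\in S(X^k))\big)\ge K/8 .\tag{6.1}$$

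For a matrix position $\omega$ put $p(\omega):=\sum_k\mathbb P(X^k_\omega\ne X_\omega\mid X)$, and let $\alpha:=2K/(LN)$. The construction gives these upper bounds for $p(\omega)$:

| | $X_\omega=0$ | $X_\omega\ne0$ |
|---|---|---|
| marked row | $\alpha$ | $1$ |
| plain row | $1/B$ | $2K/N$ |

Indeed, a marked row is affected by only one $k$, and a zero in it changes only if both the new position and the new label match. A zero in a plain row changes only when an overwritten null column is uncovered, and that column is independent of $X$. A nonzero plain entry changes only when its column is overwritten.

*The classical case.* Fix the random bits, using the same bits on $X$ and $X^k$.

The run on $X$ finds at most $2T/B$ nonzero plain entries on average. To see this, fix everything except the location of the nonzero entry in one group of one visible null column. The algorithm follows a fixed list of $t\le B$ plain positions there until it meets that entry. It succeeds with probability $t/B$ and spends at least $t/2$ queries there on average. Summing over columns and groups gives the claim.

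If the runs on $X$ and $X^k$ differ, both query some position where the matrices differ. Up to exchanging $X$ and $X^k$, this position is a marked zero of $X$ or a plain nonzero entry of $X$. Hence
$$\sum_k\mathbb P(\text{the runs differ})\le2\Big(T\alpha+\frac{2T}B\cdot\frac{2K}N\Big)\le6T\alpha .$$
Averaging over the random bits and using (6.1), we get $T\ge NL/96$.

*The quantum case.* We use the adversary method of Ambainis [1]. Let $\chi(X)$ be the pure state of the algorithm at a given time, and put
$$P:=\sum_k\mathbb E\|\chi(X)-\chi(X^k)\|^2 .$$
Initially $P=0$. The probabilities of an event in two pure states differ by at most the distance between the states. So (6.1) and the Cauchy–Schwarz inequality give $P\ge K/64$ at the end.

Only queries change $P$. Let $v_\omega(X)$ be the norm of the component of $\chi(X)$ that addresses $\omega$, so that $\sum_\omega v_\omega(X)^2\le1$. One query increases $P$ by at most
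$$4\sum_k\mathbb E\sum_{\omega:\,X_\omega\ne X^k_\omega}v_\omega(X)v_\omega(X^k)=8\sum_k\mathbb E\sum_{\omega:\,X_\omega\ne0,\ X^k_\omega=0}v_\omega(X)v_\omega(X^k).$$
Split the last sum into marked and plain rows. By the Cauchy–Schwarz inequality and exchangeability, each part is at most
$$\Big(\mathbb E\sum_{X_\omega\ne0}p(\omega)v_\omega(X)^2\Big)^{1/2}\Big(\mathbb E\sum_{X_\omega=0}p(\omega)v_\omega(X)^2\Big)^{1/2},$$
where $\omega$ ranges over rows of that kind. By the table, this is at most $\sqrt\alpha$ in both cases. Thus $16T\sqrt\alpha\ge K/64$, which is the required bound. $\square$

With $d=1$ and $B=L$ the construction needs $2L$ rows. To make it incoherent, take
$$B:=\max(L,\lceil6/M\rceil),\qquad d:=\lceil M^{-1}\log_2(100N^2)\rceil .\tag{6.2}$$
Two null columns agree in at least $Md$ groups with probability at most $(e/(BM))^{Md}\le2^{-Md}$. So $X$ has coherence at most $M$ with probability at least $0.99$. An algorithm that succeeds with probability $2/3$ on such dictionaries therefore succeeds on $X$ with probability at least $1/2$. In applying Lemma 6.1 we cut off every run after $T$ queries and replace an oversized set $S$ by the empty set.

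*Proof of Theorem 2.3.* Put
$$K:=\lfloor1/(8\varepsilon)\rfloor,\qquad L:=K\max(1,\lfloor\sigma_0^2K\rfloor),\qquad f:=K^{-1}\sum_{l\le L}\psi_l .$$
Then $cQ\le L\le CQ$, $\|f\|\le1$ and $\sigma^2=(L-K)/K^2\le\sigma_0^2$. For every $x$,
$$F(x)-\sigma^2\ge\sum_k(x_{\pi_k}-1/K)^2 .$$
Since $\varepsilon\le1/(8K)$, inequality (2.1) forces the set $S:=\{i:x_i\ge1/(2K)\}$ to contain at least half of the $\pi_k$. Either restriction on $x$ gives $|S|\le N/16$, because $N\ge32K$. Apply Lemma 6.1, using (6.2) for the last assertion. $\square$

**Theorem 6.2.** *Let $N\ge2K$, $0<\varepsilon\le1/2$, $0<M<1$ and $m\ge C(K/\varepsilon+M^{-1})M^{-1}\log N$. Suppose that for every dictionary of unit vectors with $M(\mathcal D)\le M$ and every $f$, an algorithm achieves (5.2) with at most $N/16$ terms with probability at least $2/3$. Then it needs $cNK/\varepsilon$ classical queries, or $cK\sqrt{N/\varepsilon}$ quantum queries.*

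*Proof.* Use (6.2) with $L:=K\lfloor1/(2\varepsilon)\rfloor$, and put $f:=\sum_{l\le L}\psi_l$. Then $\sigma_K(f)^2=L-K$, so (5.2) gives $F(x)\le L-K/2$. Hence the support of $x$ contains at least half of the $\pi_k$. Apply Lemma 6.1. $\square$

A dictionary of unit vectors with coherence at most $1/(2D)$ has property $(K,D,\sqrt2)$. So for bounded $V$ and $N\ge CK$, in the dimensions allowed by Theorem 6.2, the terms of Theorem 5.2 that contain $N$ are optimal, up to the logarithmic factor in the quantum case. We do not claim that the dependence on $V$ is optimal.
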